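\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\dtv}{d_{TV}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Optimal Rates for\\ Context-Aware Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Context-aware local differential privacy lets the privacy requirement vary from one pair of symbols to another. Acharya, Bonawitz, Kairouz, Ramage and Sun introduced this notion and gave the sample complexity of distribution estimation in two cases, the high-low model and the block-structured model. We give a short, self-contained proof of both results. Every term of both lower bounds comes from one two-point comparison, made around a distribution at which all the tests involved obey the same information bound. The argument covers blocks of unequal sizes, where the original hard family cannot give the stated rate. It also corrects the two formulas in their degenerate cases. For binary domains, we derive the universally optimal scheme by inverting a $2\times2$ matrix.
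\end{abstract}

\section{Introduction}
Local differential privacy (LDP)~\cite{Warner,KLNRS} protects each user by randomizing her data before it is collected. The protection is costly. Learning a distribution on $k$ symbols to total variation error $\alpha$ takes $\Theta(k/\alpha^2)$ samples without privacy, and $\Theta(k^2/(\alpha^2\eps^2))$ samples under $\eps$-LDP with $\eps=O(1)$.

Acharya, Bonawitz, Kairouz, Ramage and Sun~\cite{ABKRS} showed that much of this cost disappears when only some distinctions have to be hidden. Their main result consists of two rates. If only $s$ symbols are sensitive, the sample complexity is of order $s^2/(\alpha^2\eps^2)+k/(\alpha^2\eps)$. If symbols have to be hidden only inside blocks of sizes $k_1,\dots,k_m$, it is of order $\sum_jk_j^2/(\alpha^2\eps^2)$. This paper derives both rates from one elementary argument.

\subsection{Related work}
The lower bounds in~\cite{ABKRS} rest on the chi-square contraction theorem of~\cite{ACT}. Each model has its own packing, its own count of nearby distributions and its own estimate of an averaged divergence. The high-low model, first studied in~\cite{MK}, also needs the classical LDP lower bound as a separate input.

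We use Assouad's method~\cite{Assouad} with paired perturbations as in~\cite{Paninski}. This is a standard route for classical LDP~\cite{DJW,YB}, and in that case our argument is essentially the short one in~\cite{CS}. The quantity we use to compare two inputs is, up to scaling, a diagonal entry of the channel information matrix of~\cite{ACT,ACLST}. With a single set, our Lemma~\ref{lem:lower} is a weak form of their learning bound, which is centered at the uniform distribution.

Non-uniform centers appear in local minimax bounds based on Fisher information~\cite{CO}. They also appear in~\cite{YPNL}, which finds the exact asymptotic squared error in the model of~\cite{MK}, using a uniform Cram\'er--Rao bound and a reduction to extremal mechanisms. That work treats the sensitive and non-sensitive symbols separately, as we do, and its formula also loses a term when only one symbol is sensitive.

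\subsection{Our contributions}
We prove the two sample complexity theorems of~\cite{ABKRS} (Theorems~3 and~4 there, Theorems~\ref{thm:hl} and~\ref{thm:bs} here). No result on private or constrained estimation is assumed. Two observations shorten the proof.

The first concerns the center of the hard family. We give each group of symbols a mass proportional to the number of samples that the group would need on its own. Every pair of neighbors in the family then satisfies the same divergence bound, so one two-point test suffices and the costs of the groups add up (Lemma~\ref{lem:lower}). This replaces the contraction theorem, both packing counts, the divergence calculation for blocks, and the appeal to classical LDP.

The second is that privacy enters only through two pointwise inequalities (Claim~\ref{clm:D}). In particular, the term $k/(\alpha^2\eps)$ follows from the triangle inequality and the fact that a nonnegative term is at most the sum containing it. In~\cite{ABKRS} this step takes a longer calculation, an auxiliary lemma and a partition of the output alphabet.

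The choice of center also closes a gap. For unequal blocks, the family used in~\cite{ABKRS} can be learned with polynomially fewer samples than the theorem asserts (Section~\ref{sec:bs-lower}). In addition, the formulas of~\cite{ABKRS} can be too large when $s=1$ or when there are singleton blocks, and we give the correct rates in those cases.

The schemes achieving the upper bounds are those of~\cite{ABKRS}; we only shorten their analysis and adjust the estimators in the degenerate cases. We also include a direct proof of their optimality theorem for binary domains.

\subsection{Organization}
Sections~\ref{sec:prelim} and~\ref{sec:context} fix the notation and the privacy models. Section~\ref{sec:binary} treats binary domains and is not used afterwards. Section~\ref{sec:hl} treats the high-low model and contains the main lemma, which Section~\ref{sec:bs} applies to blocks. The appendices hold the remaining short verifications.

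\section{Preliminaries}\label{sec:prelim}
The data domain is $\cX=[k]$ with $k\ge2$. A channel $Q$ assigns an output distribution $Q_x$ to each $x\in\cX$. Inequalities between distributions are meant pointwise. We write sums over outputs $y$ and read $0/0$ as $0$. For a general output space, use densities with respect to $\sum_xQ_x$ and replace the sums by integrals.

\medskip\noindent\textbf{Distribution estimation.}
Each of $n$ users draws an independent symbol from an unknown distribution $p$ and sends it through $Q$. The server sees the outputs $Y_1,\dots,Y_n$, each with law $\sum_xp_xQ_x$, and returns a distribution $\hat p$. Its error is $\dtv(\hat p,p)=\frac12\|\hat p-p\|_1$. For a class $\cQ$ of channels, $n(k,\alpha,\cQ)$ is the least $n$ for which some $Q\in\cQ$ and some estimator have worst-case expected error below $\alpha$.

Throughout the estimation results, $0<\eps\le\eps_0$ and $0<\alpha\le\alpha_0<1/2$. The constants $\eps_0,\alpha_0$ are arbitrary, and implied constants depend only on them. Some restriction on $\alpha$ is needed, since for $k=2$ a constant estimate has error at most $1/2$. We put
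\[
\theta=\frac{e^\eps-1}{e^\eps+1},\qquad\text{so that}\qquad \frac{1+\theta}{1-\theta}=e^\eps .
\]
Both $\theta$ and $e^\eps-1$ are $\Theta(\eps)$.

\medskip\noindent\textbf{Hadamard Response (HR)~\cite{ASZ}.}
Given a nonempty set $G$ of symbols, let $K=2^d$ be the least power of two exceeding $|G|$, so $K\le2|G|$. Label the symbols of $G$ by distinct nonzero strings in $\{0,1\}^d$. For $x\in G$ and $y\in\{0,1\}^d$, let
\[
h_x(y)=(-1)^{\langle x,y\rangle},\qquad R_x(y)=\frac{1+\theta h_x(y)}{K}.
\]
Under the uniform distribution on strings, the $h_x$ are orthonormal and have mean zero. Hence each $R_x$ is a distribution, and
\begin{equation}\label{eq:hr}
\sum_yR_{x'}(y)\,h_x(y)=\theta\,\one\{x=x'\}\qquad(x,x'\in G).
\end{equation}

\medskip\noindent\textbf{Divergences.}
Let $\chi^2(q',q)=\sum_y(q'(y)-q(y))^2/q(y)$. Pinsker's inequality, additivity of the KL divergence and the bound $\mathrm{KL}\le\chi^2$ (see~\cite[Section~2.4]{Tsybakov}) give
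\begin{equation}\label{eq:pinsker}
2\,\dtv\big(q'^{\otimes n},q^{\otimes n}\big)^2\le n\,\mathrm{KL}(q'\|q)\le n\,\chi^2(q',q).
\end{equation}

\section{Context-Aware LDP}\label{sec:context}
\begin{definition}[\cite{ABKRS}]
Let $E=(\eps_{x,x'})$ be a $k\times k$ matrix with entries in $[0,\infty]$. A channel $Q$ is \emph{$E$-LDP} if $Q_{x'}\ge e^{-\eps_{x,x'}}Q_x$ for all $x,x'\in\cX$.
\end{definition}
An infinite entry imposes no constraint. The two models below use only the values $\eps$ and $\infty$.

\medskip\noindent\textbf{High-Low LDP (HLLDP).}
Fix a set $A\subset\cX$ of sensitive symbols and let $B=\cX\setminus A$. The class $\cQ_{A,\eps}$ consists of the channels with $Q_x\le e^\eps Q_{x'}$ for all $x\in A$ and $x'\in\cX$.

\medskip\noindent\textbf{Block-Structured LDP (BSLDP).}
Fix a partition $\Pi=\{\cX_1,\dots,\cX_m\}$ of $\cX$ and let $k_j=|\cX_j|$. The class $\cQ_{\Pi,\eps}$ consists of the channels with $Q_x\le e^\eps Q_{x'}$ whenever $x$ and $x'$ share a block.

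\section{Binary Domains}\label{sec:binary}
View a channel as the matrix with rows $Q_x$, so that $QW$ is $Q$ followed by the channel $W$. When $k=2$, one private channel can simulate all the others.

\begin{theorem}[{\cite[Theorem~2]{ABKRS}}]\label{thm:binary}
Let $k=2$, $u=e^{-\eps_{1,2}}$ and $v=e^{-\eps_{2,1}}$, with $uv<1$. Let $U$ be any utility function with $U(QW)\le U(Q)$ for all channels $Q,W$. Then $U$ is maximized over $E$-LDP channels by
\[
Q^*=\frac1{1-uv}\begin{bmatrix}1-v&v(1-u)\\ u(1-v)&1-u\end{bmatrix}.
\]
\end{theorem}
If $uv=1$, the output of a private channel is independent of its input, and there is nothing to optimize. The case $u=v$ is the optimality of Warner's randomized response~\cite{KOV}. The proof in~\cite{ABKRS} computes hypothesis testing regions and then invokes a comparison theorem for experiments. Appendix~\ref{app:binary} writes down the simulation instead, as~\cite{MV} did for symmetric privacy constraints.

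\section{Distribution Estimation under HLLDP}\label{sec:hl}
\begin{theorem}\label{thm:hl}
If $|A|=s$ and $1\le s<k/2$, then
\[
n(k,\alpha,\cQ_{A,\eps})=\Theta\left(\frac{s(s-1)}{\alpha^2\eps^2}+\frac{k}{\alpha^2\eps}\right).
\]
\end{theorem}
For $s\ge2$ this is Theorem~3 of~\cite{ABKRS}, which has $s^2$ in place of $s(s-1)$. For $s=1$ the two formulas agree unless $\eps=o(1/k)$, where the original one is too large. The case $s=0$ has no privacy constraint and is covered by Theorem~\ref{thm:bs} with singleton blocks.

\subsection{Achievability using HR}
We use the channel of~\cite{ABKRS}, built from HR on the set $A$. A user holding $x\in A$ sends a string drawn from $R_x$. A user holding $x\in B$ sends the symbol $x$ with probability $\theta$, and a uniform string otherwise. Symbols of $B$ are kept distinct from strings, so there are $K+|B|\le2k$ messages.

A sensitive input produces only strings, each with probability at most $(1+\theta)/K$. Every input produces each string with probability at least $(1-\theta)/K$. The channel therefore lies in $\cQ_{A,\eps}$.

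\begin{proposition}\label{prop:hl}
For this channel there is an estimator such that, for every $p$,
\[
\EE\,\dtv(\hat p,p)\le\frac{s\,\one\{s\ge2\}}{\theta\sqrt n}+3\sqrt{\frac{k}{\theta n}}.
\]
\end{proposition}
The proof is in Appendix~\ref{app:upper}. As $\theta=\Theta(\eps)$, the upper bound in Theorem~\ref{thm:hl} follows.

\subsection{Lower bound}\label{sec:hl-lower}
For a channel $Q$ and a nonempty set $G\subseteq\cX$, define
\[
\bar Q_G=\frac1{|G|}\sum_{x\in G}Q_x,\qquad
D(G)=\max_{a,b\in G}\sum_y\frac{(Q_a(y)-Q_b(y))^2}{\bar Q_G(y)}.
\]
The next lemma says that a set $G$ costs about $|G|^2/(\alpha^2D(G))$ samples, and that the costs of disjoint sets add.

\begin{lemma}\label{lem:lower}
Let $Q$ be any channel. Let $G_1,\dots,G_r\subseteq\cX$ be disjoint nonempty sets of even sizes $g_1,\dots,g_r$, and let $D_j>0$ satisfy $D(G_j)\le D_j$. If an estimator has expected error below $\alpha<1/2$ for every $p$, then
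\[
n\ge\frac{(1-2\alpha)^3}{128}\cdot\frac{N}{\alpha^2},\qquad\text{where}\quad N=\sum_{j=1}^r\frac{g_j^2}{D_j}.
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the distribution with
\[
\mu_x=\frac{g_j}{D_jN}\quad\text{for }x\in G_j,
\]
and no mass elsewhere. Split each $G_j$ into pairs and fix $\delta\in(0,1)$. Draw $p$ at random: in each pair, an independent fair coin decides which symbol has its $\mu$-mass multiplied by $1+\delta$ and which by $1-\delta$. Every outcome $p$ is a distribution, and $p\ge(1-\delta)\mu$.

Fix a symbol $a\in G_j$, its partner $b$, and the coins of all other pairs. Let $p,p'$ be the two remaining outcomes, and let $q,q'$ be their output laws. Then
\[
q'-q=\pm2\delta\mu_a(Q_a-Q_b),\qquad q\ge(1-\delta)\,\mu_a\,g_j\,\bar Q_{G_j},
\]
and therefore
\begin{equation}\label{eq:edge}
\chi^2(q',q)\le\frac{4\delta^2}{1-\delta}\cdot\frac{\mu_aD_j}{g_j}=\frac{4\delta^2}{(1-\delta)N}.
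\end{equation}
By~\eqref{eq:pinsker}, the measure $\min(q^{\otimes n},q'^{\otimes n})$ has mass at least $1-\tau$, where $\tau=\sqrt{2n\delta^2/((1-\delta)N)}$.

Whatever the server observes, $|\hat p_a-p_a|+|\hat p_a-p'_a|\ge2\delta\mu_a$. Integrating against that measure gives
\[
\tfrac12\,\EE_p|\hat p_a-p_a|+\tfrac12\,\EE_{p'}|\hat p_a-p'_a|\ge\delta\mu_a(1-\tau).
\]
Average over the other coins and sum over $a$ to obtain
\[
\alpha>\EE\,\dtv(\hat p,p)\ge\tfrac{\delta}{2}(1-\tau).
\]
Now take $\delta=4\alpha/(1+2\alpha)$. The last display gives $\tau>(1-2\alpha)/2$, while the definition of $\tau$ gives $\tau^2\le32n\alpha^2/((1-2\alpha)N)$. Together these prove the lemma.
\end{proof}

To apply the lemma we need two bounds on $D(G)$, both proved in Appendix~\ref{app:lower}.

\begin{claim}\label{clm:D}
\textup{(i)} If $Q_a\le e^\eps Q_b$ for all $a,b\in G$, then $D(G)\le(e^\eps-1)^2$.

\noindent\textup{(ii)} For every channel, $D(G)\le|G|\max_{a,b\in G}\|Q_a-Q_b\|_1$.
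\end{claim}

For a set $G$, let $G'$ be $G$ itself if $|G|$ is even, and $G$ with one symbol removed otherwise. Then $|G'|\ge\frac23|G|$ when $|G|\ge2$, and $|G'|^2\ge\frac23|G|(|G|-1)$ always. Empty sets are left out when we use Lemma~\ref{lem:lower}.

Now let $Q\in\cQ_{A,\eps}$. Part~(i) gives $D(A')\le(e^\eps-1)^2$. Fix $x_0\in A$. For each $a\in B$, the measure $Q_a-e^{-\eps}Q_{x_0}$ is nonnegative and has mass $1-e^{-\eps}\le\eps$. Thus $\|Q_a-Q_b\|_1\le2\eps$ for $a,b\in B$, and part~(ii) gives $D(B')\le2\eps|B'|$. Since $|B|>k/2\ge1$, Lemma~\ref{lem:lower} applies to the sets $A'$ and $B'$ with
\[
N=\frac{|A'|^2}{(e^\eps-1)^2}+\frac{|B'|}{2\eps}\ge\frac{2s(s-1)}{3(e^\eps-1)^2}+\frac{k}{6\eps}.
\]
This completes the proof of Theorem~\ref{thm:hl}.\qed

\section{Distribution Estimation under BSLDP}\label{sec:bs}
\begin{theorem}\label{thm:bs}
For every partition $\Pi$ with block sizes $k_1,\dots,k_m$,
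\[
n(k,\alpha,\cQ_{\Pi,\eps})=\Theta\left(\frac{\sum_jk_j(k_j-1)}{\alpha^2\eps^2}+\frac{k}{\alpha^2}\right).
\]
In particular, if no block is a singleton, the sample complexity is $\Theta\big(\sum_jk_j^2/(\alpha^2\eps^2)\big)$.
\end{theorem}
The second formula is Theorem~4 of~\cite{ABKRS}. It cannot hold for all partitions: if every block is a singleton there is no constraint, and the answer does not depend on $\eps$.

\subsection{Achievability using HR}
As in~\cite{ABKRS}, we run HR separately in each block. A user holding $x\in\cX_j$ sends the index $j$ together with a string drawn from $R_x$. There are at most $2k$ messages. Likelihood ratios inside a block are at most $(1+\theta)/(1-\theta)=e^\eps$, so the channel lies in $\cQ_{\Pi,\eps}$.

\begin{proposition}\label{prop:bs}
Let $w_j=k_j/\theta$ if $k_j\ge2$, and $w_j=1$ if $k_j=1$. For this channel there is an estimator such that, for every $p$,
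\begin{equation}\label{eq:bs-upper}
\EE\,\dtv(\hat p,p)\le\frac1{\sqrt n}\sum_jw_j\sqrt{p(\cX_j)}\le\sqrt{\frac{\sum_jw_j^2}{n}}.
\end{equation}
\end{proposition}
The proof is in Appendix~\ref{app:upper}. Since $\sum_jw_j^2\le k+2\theta^{-2}\sum_jk_j(k_j-1)$, the upper bound in Theorem~\ref{thm:bs} follows.

\subsection{Lower bound}\label{sec:bs-lower}
Let $Q\in\cQ_{\Pi,\eps}$. The first term vanishes if all blocks are singletons. Otherwise, by Claim~\ref{clm:D}(i), Lemma~\ref{lem:lower} applies to the sets $\cX_1',\dots,\cX_m'$ with
\[
N=\frac{\sum_j|\cX_j'|^2}{(e^\eps-1)^2}\ge\frac{2\sum_jk_j(k_j-1)}{3(e^\eps-1)^2}.
\]
For the second term, Claim~\ref{clm:D}(ii) gives $D(\cX')\le2|\cX'|$, so the lemma applies to the single set $\cX'$ with $N=|\cX'|/2\ge k/3$. The larger of the two bounds is at least half their sum. This completes the proof of Theorem~\ref{thm:bs}.\qed

\medskip\noindent\textbf{Why the center must be non-uniform.}
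For blocks of even sizes, our center gives $\cX_j$ mass proportional to $k_j^2$. This is exactly the equality case of the second inequality in~\eqref{eq:bs-upper}. In contrast, every member of the family in~\cite[Section~6.2]{ABKRS} gives $\cX_j$ mass $k_j/k$.

Let $k$ be an even cube, and take one block of size $k^{2/3}$ and all others of size two. For any $p$ with block masses $k_j/k$, the first inequality in~\eqref{eq:bs-upper} bounds the expected error by
\[
\frac{\sum_jk_j^{3/2}}{\theta\sqrt{nk}}\le\frac{1+\sqrt2}{\theta}\sqrt{\frac kn}.
\]
So $O(k/(\alpha^2\eps^2))$ users suffice on that whole family, although the sample complexity is $\Theta(k^{4/3}/(\alpha^2\eps^2))$. The step of~\cite{ABKRS} that fails for such partitions is the count of nearby distributions, which treats all pairs as having equal weight.

\section{Conclusion}
Both rates of~\cite{ABKRS} follow from one two-point test, once each group of symbols is weighted by its own difficulty. The same proof shows that sequential interaction does not improve them. The hard family depends only on the sets $G_j$ and the numbers $D_j$, and~\eqref{eq:edge} holds for every allowed channel. If users choose their channels based on public randomness and earlier messages, the chain rule for KL divergence replaces additivity in~\eqref{eq:pinsker}, and the rest is unchanged.

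\appendix

\section{Proof of Theorem~\ref{thm:binary}}\label{app:binary}
Let
\[
M=\begin{bmatrix}1&-v\\-u&1\end{bmatrix},\qquad \Lambda=\begin{bmatrix}1-v&0\\0&1-u\end{bmatrix}.
\]
A channel $Q$ is $E$-LDP exactly when $MQ\ge0$. The stochastic matrix $Q^*$ equals $M^{-1}\Lambda$, so it is $E$-LDP. If $Q$ is any $E$-LDP channel, the rows of $MQ$ are nonnegative with masses $1-v$ and $1-u$. Hence $MQ=\Lambda W$ for some channel $W$. Then $Q=Q^*W$, and $U(Q)\le U(Q^*)$.\qed

\section{Upper Bound Proofs}\label{app:upper}
Let $Y$ be one message and write $\|f\|=\sqrt{\EE f(Y)^2}$. Suppose that functions $f_x$ satisfy $\EE f_x(Y)=p_x$ for all $x$ and $p$. Put $\tilde p_x=\frac1n\sum_if_x(Y_i)$, and let $\hat p$ be a distribution nearest to $\tilde p$ in $\ell_1$. Then $\|\hat p-p\|_1\le2\|\tilde p-p\|_1$. Since $\tilde p_x$ is unbiased with variance at most $\|f_x\|^2/n$,
\begin{equation}\label{eq:linear}
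\EE\,\dtv(\hat p,p)\le\sum_x\EE|\tilde p_x-p_x|\le\frac1{\sqrt n}\sum_x\|f_x\|.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:hl}}
For $x\in B$, take $f_x(y)=\one\{y=x\}/\theta$. This is unbiased and $\|f_x\|^2=p_x/\theta$, so $\sum_{x\in B}\|f_x\|\le\sqrt{k/\theta}$ by Cauchy--Schwarz.

For $x\in A$ and $s\ge2$, take $f_x=h_x/\theta$ on strings and $f_x=0$ on $B$. This is unbiased by~\eqref{eq:hr}, because uniform strings contribute zero, and $\|f_x\|\le1/\theta$. If $s=1$, take instead $f_x=1-\sum_{x'\in B}f_{x'}$, which is unbiased and has $\|f_x\|\le1+\sqrt{k/\theta}\le2\sqrt{k/\theta}$. Now apply~\eqref{eq:linear}.\qed

\subsection{Proof of Proposition~\ref{prop:bs}}
For $x\in\cX_j$, let $f_x$ vanish on messages from other blocks. Put $f_x(j,y)=h_x(y)/\theta$ if $k_j\ge2$, and $f_x(j,y)=1$ if $k_j=1$. The first choice is unbiased by~\eqref{eq:hr}, and the second because $\cX_j=\{x\}$. In both cases $\sum_{x\in\cX_j}\|f_x\|=w_j\sqrt{p(\cX_j)}$. So~\eqref{eq:linear} gives the first inequality in~\eqref{eq:bs-upper}, and Cauchy--Schwarz gives the second.\qed

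\section{Proof of Claim~\ref{clm:D}}\label{app:lower}
Fix $a,b\in G$ and an output $y$.

(i) Let $t=\min_{x\in G}Q_x(y)$, so $t\le\bar Q_G(y)$. Both $Q_a(y)$ and $Q_b(y)$ lie in $[t,e^\eps t]$, so
\[
\frac{(Q_a(y)-Q_b(y))^2}{\bar Q_G(y)}\le(e^\eps-1)^2\,\bar Q_G(y).
\]

(ii) Both $Q_a(y)$ and $Q_b(y)$ lie in $[0,|G|\bar Q_G(y)]$, so
\[
\frac{(Q_a(y)-Q_b(y))^2}{\bar Q_G(y)}\le|G|\,|Q_a(y)-Q_b(y)|.
\]
Summing over $y$ proves both parts.\qed

\end{document}
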